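# Number of Input Levels in the Identification of Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of exciting a Hammerstein system with only $L$ amplitude levels is determined. The cost is the least factor $\kappa$ by which an experiment must be lengthened so that any stationary input in $[-1,1]$ can be replaced by an $L$-level input whose information matrix is no smaller for every system of a given class. For a polynomial characteristic with $m\ge3$ coefficients, $\kappa-1$ is of exact order $\log^2(L/(L-m+1))$, uniformly in $L\ge m$. This holds if the class contains all white-noise systems of some finite impulse-response order exceeding a constant multiple of $\max(m,L/m)$, or all first-order systems with autoregressive noise of such order. Thus $m$ levels, which lose nothing in static regression, cost a factor of order $\log^2m$. For an arbitrary continuous basis, a fixed finite number of levels is lossless for all systems if and only if the convex hull of the regressor curve is a polytope.**

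***Index Terms*—De la Garza phenomenon, Hammerstein system, information matrix, input design, multilevel signals.**

## I. Introduction

In the scheme of Hasiewicz and Mzyk [1], the $m$ coefficients of the characteristic of a Hammerstein system are computed from its estimated values at a few input levels. For polynomials, and under the Haar condition in general, any $m$ levels determine the coefficients [1, Remark 2]. This suggests confining the input itself to a few levels. In this note we ask how much information is then lost, if the levels are chosen as well as possible and the dynamics and the noise filter are unknown, as they are in [1].

Earlier work on the number of levels belongs to two areas. In static polynomial regression nothing is lost: by the theorem of de la Garza [2], every design can be matched by a design on $m$ points. Yang [3] and Dette and Melas [4] extended this to many nonlinear regression models, the latter by means of Tchebycheff systems. For dynamic polynomial models, $m$ levels are known to suffice for persistent excitation [5], [6], and optimal inputs are computed on a finite alphabet fixed beforehand [7], [8]. We know of no result giving the loss caused by the best alphabet of a given size.

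For polynomial characteristics with $m\ge3$, and classes of systems with long enough memory (Theorem 4), we show that in the worst case over inputs: 1) $m$ levels require an experiment longer by a factor of order $\log^2m$; 2) the factor stays bounded as $m$ grows exactly when $L/m$ stays bounded away from one; 3) for $L\ge2m$ the relative loss is of order $(m/L)^2$, so no number of levels is lossless; and 4) all these orders are attained by two memoryless random quantizers which do not depend on the system. We also characterize the continuous bases for which a fixed finite number of levels is lossless (Theorem 5).

## II. Statement of the Problem

The system is

$$y_k=G(q)w_k+H(q)\varepsilon_k,\qquad w_k=\mu(u_k)\tag{1}$$

where $q^{-1}$ is the unit delay.

*Assumption 1:* $\mu(x)=\phi^T(x)c$, where $\phi=(f_1,\dots,f_m)^T$ consists of known, continuous, linearly independent functions on $U=[-1,1]$. Their span is denoted by $V$. In the *polynomial case*, $V$ consists of the polynomials of degree at most $n=m-1$.

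*Assumption 2:* $G(q)=1+\gamma_1q^{-1}+\dots+\gamma_sq^{-s}$ is a finite impulse-response (FIR) filter. The unknown parameters $c,\gamma_1,\dots,\gamma_s$ may take any real values.

*Assumption 3:* $\{\varepsilon_k\}$ is a zero-mean i.i.d. sequence with finite variance, independent of the input. The filters $H$ and $H^{-1}$ are monic and causal, with summable impulse responses.

*Assumption 4:* An *input* is any strictly stationary process $u=\{u_k\}$ with values in $U$. It is an *$L$-level input* if its values lie in a nonrandom set of at most $L$ points.

As usual in design theory, a mixture of inputs stands for an experiment made of several long runs in the given proportions. For a system $\Sigma$ of the form (1), the information matrix per sample is

$$M_\Sigma(u)=E\psi_k\psi_k^T,\qquad \psi_k=H^{-1}(q)\big(G(q)\phi^T(u_k),w_{k-1},\dots,w_{k-s}\big)^T.\tag{2}$$

Up to the noise variance, this is the Fisher information for Gaussian noise, and its inverse is the asymptotic covariance of the prediction error estimate [9].

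Let $\mathcal S$ be a class of systems. We say that $v$ *$\kappa$-replaces* $u$ on $\mathcal S$ if

$$M_\Sigma(u)\le\kappa M_\Sigma(v)\qquad\text{for all }\Sigma\in\mathcal S\tag{3}$$

in the positive semidefinite order. An experiment with $v$ that is $\kappa$ times longer is then at least as informative as the experiment with $u$. Our aim is to find

$$\kappa_L(\mathcal S)=\inf\{\kappa:\text{ every input is $\kappa$-replaced on $\mathcal S$ by some $L$-level input}\}.$$

The levels of $v$ and its whole law may depend on $u$. Three classes are used:

- $\mathcal A$, all systems of all orders;
- $\mathcal W_s$, all systems of FIR order $s$ with white noise, $H=1$;
- $\mathcal C_s$, all systems of FIR order one with autoregressive noise of order less than $s$.

Below, $C_1,C_2,\dots$ are positive absolute constants and $T_j(\cos t)=\cos jt$. For $L\ge m$ we put

$$D=L-m+1,\qquad\Delta=\log(L/D).$$

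## III. Background of the Approach

The linear combinations of the entries of $\psi_k$ are the processes

$$H^{-1}(q)\big[G(q)p(u_k)+\tilde G(q)\mu(u_k)\big],\qquad p\in V,\quad\tilde G(q)=\sum_{l=1}^s\tilde\gamma_lq^{-l}\tag{4}$$

and (3) compares their second moments under $u$ and $v$. It follows that if $v$ $\kappa$-replaces $u$ on $\mathcal W_s$ or on $\mathcal C_s$, $s\ge1$, then

$$E\big|F(q)[p_0(u_k)+p_1(u_{k-1})]\big|^2\le\kappa\,E\big|F(q)[p_0(v_k)+p_1(v_{k-1})]\big|^2\tag{5}$$

for all $p_0,p_1\in V$ and every real polynomial $F$ in $q^{-1}$ of degree less than $s$.

Indeed, for $\mathcal W_s$ and monic $F$, take $G=F$, $\tilde G=q^{-1}F$, $p=p_0$, and $\mu=p_1$. Scaling and continuity give the remaining $F$. For $\mathcal C_s$, take $G=1$, $\tilde G=q^{-1}$, and the same $p$ and $\mu$. By the Fejér–Riesz theorem, $|F|^2+\eta$ with $\eta>0$ is proportional on the unit circle to $|H|^{-2}$ for an admissible $H$. It remains to let $\eta\to0$.

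Adding real and imaginary parts extends (5) to complex combinations of the basis functions. If $1\in V$, then $F=p_0=1$, $p_1=0$ gives $\kappa\ge1$. In the polynomial case our quantitative lower bounds use nothing about the class except (5).

*Remark 1:* A loss requires both memory and a dependent input. In the polynomial case, Gauss quadrature gives a law on at most $m$ points with the same moments as $u_0$ up to order $2n$. Let $v$ be i.i.d. with this law. If $u$ is i.i.d., as in [1], then $M_\Sigma(v)=M_\Sigma(u)$ for all $\Sigma$. For a general $u$, a sum $\sum_{l=0}^sp_l(u_{k-l})$ with $p_l\in V$ has the same mean as its counterpart for $v$, and at most $s+1$ times the variance. Hence $\kappa_m(\mathcal W_s)\le s+1$. For $s=0$ this is de la Garza's theorem.

## IV. Two-Run Quantization of the Input

Let $1\in V$, and let $A=\{a_1,\dots,a_L\}\subset U$ have a finite norming constant

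$$\Lambda=\sup\{\max_U|p|:\ p\in V,\ \max_A|p|\le1\}.$$

For $L=m$ this is the Lebesgue constant of interpolation on $A$. Put $\rho_\pm=(\Lambda\pm1)/2$. A replacement for $u$ is built as follows.

*Stage 1 (Weights):* For $x\in U$ choose $\sigma(x)\in\mathbb R^L$ such that

$$p(x)=\sum_l\sigma_l(x)p(a_l)\quad\text{for all }p\in V,\qquad\|\sigma(x)\|_1\le\Lambda.$$

Such vectors exist by the Hahn–Banach theorem, and the one of least Euclidean norm is a Borel function of $x$. Since $\sum_l\sigma_l(x)=1$, adding the mass $(\Lambda-\|\sigma(x)\|_1)/2$ at $a_1$ to both the positive and the negative part gives

$$\sigma(x)=\rho_+P_x^+-\rho_-P_x^-\tag{6}$$

with probability distributions $P_x^\pm$ on $A$. If $\rho_-=0$, then $P_x^-$ is any fixed distribution.

*Stage 2 (Rounding):* Given $u$, draw $v_k^\pm$ from $P^\pm_{u_k}$, independently for different $k$. Let $v$ be the mixture of the runs $v^+$ and $v^-$ in the proportions $\rho_+/\Lambda$ and $\rho_-/\Lambda$.

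*Theorem 1:* If $1\in V$, the input $v$ $\Lambda^2$-replaces $u$ on $\mathcal A$. In the polynomial case with $L\ge m\ge2$, taking the zeros of $T_L$ as levels gives

$$\kappa_L(\mathcal A)\le\min\Big\{(5+\Delta)^2,\ 1+\tan^2\frac{\pi n}{2L}\Big\}.\tag{7}$$

*Proof:* Given in Appendix A.

*Remark 2:* Allocating observations in proportion to the absolute values of weights is Elfving's device [10], and norming sets were used for static designs in [11]. The two estimates of $\Lambda$ behind (7) are classical; see [12], [13].

## V. Lower Bounds and the Order of the Loss

The first lower bound is effective when $L$ is close to $m$. Its test input is a mixture of square waves in which the levels are tied to the frequency.

*Theorem 2:* In the polynomial case, let $L\ge m\ge3$ and $\min(m,s)\ge D$. If $\mathcal S$ contains $\mathcal W_s$ or $\mathcal C_s$, then

$$\kappa_L(\mathcal S)\ge C_1\log^2\frac{\min(m,s)}{D}.$$

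*Proof:* Given in Appendix B.

The second bound is effective for large $L$. Its test input oscillates within one of about $m/2$ short subintervals, chosen at random. A good replacement has to stay similarly localized, and so has only about $L/m$ levels available at a time.

*Theorem 3:* In the polynomial case, let $L\ge m\ge3$ and $s\ge C_2L/m$. If $\mathcal S$ contains $\mathcal W_s$ or $\mathcal C_s$, then

$$\kappa_L(\mathcal S)\ge1+C_3(m/L)^2.$$

*Proof:* Given in Appendix C.

The three theorems combine into our main result.

*Theorem 4:* In the polynomial case, let $L\ge m\ge3$ and $s\ge\max(m,C_2L/m)$. If $\mathcal S$ contains $\mathcal W_s$ or $\mathcal C_s$, in particular if $\mathcal S=\mathcal A$, then

$$C_4\log^2\frac{L}{L-m+1}\ \le\ \kappa_L(\mathcal S)-1\ \le\ C_5\log^2\frac{L}{L-m+1}.$$

*Proof:* Given in Appendix D.

Thus neither adapting the levels to the input nor quantizing with memory improves the order attained in Section IV.

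*Remark 3:* Logarithmic lower bounds for norming constants go back to Faber. See [14] for arbitrary sets with more points than the dimension, and [15] for the sharp local and integral bounds on Lebesgue functions. These bounds do not by themselves give Theorem 2, because here the levels are chosen after the input. In the static problem the same constants are large and yet nothing is lost. Our proof borrows the Fejér polynomials and the averaging over translations from the classical proof of Faber's theorem [16]. The dynamics enters through the Carleson–Hunt theorem, which limits what one input can do at many frequencies simultaneously.

For other bases, the existence of a lossless alphabet is decided by the convex hull $Q$ of $\phi(U)$.

*Theorem 5:* Let the basis be as in Assumption 1.

a) If $Q$ is a polytope with at most $L$ vertices, then every input is $1$-replaced on $\mathcal A$ by an $L$-level input.

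b) If $Q$ is not a polytope, then for every $L$ there is a single system $\Sigma$, with white noise and FIR order depending on $L$, such that $\kappa_L(\{\Sigma\})>1$.

*Proof:* Given in Appendix E.

*Remark 4:* Case a) covers piecewise linear characteristics with fixed knots. Case b) covers every Tchebycheff system with $m\ge3$ and $1\in V$. Indeed, if $Q$ were the convex hull of $\phi(A)$ with $A$ finite, then for $x\notin A$ a probability measure on $A$ minus the unit mass at $x$ would annihilate $V$. This signed measure changes sign at most twice, whereas the Tchebycheff property requires at least $m$ changes [17].

## VI. Example

Consider quadratic characteristics and $A=\{-1,0,1\}$. Here $\sigma(x)=(x(x-1)/2,\ 1-x^2,\ x(x+1)/2)$, so $\|\sigma(x)\|_1=1+|x|-x^2$ and $\Lambda=5/4$. Two ternary runs with lengths in the ratio $9:1$ therefore replace any input at the cost $25/16$. For any degree $n\ge1$, (7) shows that $2n$ levels cost at most a factor of two, and $16n$ levels cost less than one percent.

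A loss can already occur with FIR order two and a known system. Take the polynomial case with $m\ge3$, and let $\mu(x)=x$, $H=1$, $s=2$, and $G(1)\ne0$. Let $u_k=\cos(k+\theta)$ with $\theta$ uniform on $[0,2\pi)$, and suppose that $M_\Sigma(v)-M_\Sigma(u)\ge0$.

The choice $p=1$, $\tilde G=0$ in (4) gives the constant $G(1)$ for both inputs, so this direction lies in the kernel of the difference. Taking cross moments with it yields $Ep(v_0)=Ep(u_0)$ for all $p\in V$. In particular $Ev_0^2=Eu_0^2$.

The processes (4) also include all combinations of $u_k,u_{k-1},u_{k-2}$. The difference of the corresponding $3\times3$ moment matrices is positive semidefinite with zero diagonal, and hence vanishes. Therefore $v_k-2\cos(1)v_{k-1}+v_{k-2}=0$ almost surely. Every nonzero solution of this recursion takes infinitely many values. So no input with finitely many levels is as informative as this one sinusoid.

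## VII. Conclusion

In static polynomial regression, the $m$ levels needed for identifiability also preserve all information. For Hammerstein systems with $m\ge3$ and sufficiently long unknown memory, in the dynamics or in the noise, the worst-case relative cost of $L$ levels is instead of order $\log^2(L/(L-m+1))$. The constants have not been optimized. For white noise, $L=m$, and short memory $s<m$, our results place the cost between a multiple of $\log^2s$ and $s+1$, and its exact order there is left open.

## Appendix

We use the Fejér kernel

$$\Phi_R(t)=\sum_{|j|<R}\Big(1-\frac{|j|}R\Big)e^{ijt}=\frac{\sin^2(Rt/2)}{R\sin^2(t/2)}.$$

It is nonnegative, has mean one, and satisfies $\Phi_R(t)\le\pi^2/(Rt^2)$ for $0<|t|\le\pi$.

### A. Proof of Theorem 1

At $k=0$, each process (4) has the form $\xi(u)=\sum_{l\ge0}p_l(u_{-l})$ with $p_l\in V$ and $\sum_l\max|p_l|<\infty$. By (6),

$$\xi(u)=\rho_+E[\xi(v^+)\mid u]-\rho_-E[\xi(v^-)\mid u].$$

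Since $\rho_++\rho_-=\Lambda$, the Cauchy–Schwarz and Jensen inequalities give

$$E\xi(u)^2\le\Lambda\big(\rho_+E\xi(v^+)^2+\rho_-E\xi(v^-)^2\big)=\Lambda^2E\xi(v)^2.$$

This proves the first assertion.

For polynomials of degree $n<L$ and the zeros of $T_L$, the Ehlich–Zeller inequality [12] states that $\Lambda\le1/\cos(\pi n/2L)$. It remains to show that $\Lambda\le5+\Delta$. The de la Vallée Poussin kernel

$$W(t)=\frac{L\Phi_L(t)-n\Phi_n(t)}D=\frac{\sin((L+n)t/2)\sin(Dt/2)}{D\sin^2(t/2)}$$

has degree less than $L$, and its Fourier coefficients equal one for $|j|\le n$. Averaging over the points $t_l=(2l-1)\pi/2L$, $1\le l\le2L$, integrates trigonometric polynomials of degree less than $2L$ exactly. Hence

$$p(\cos t)=\frac1{2L}\sum_lp(\cos t_l)W(t-t_l),\qquad p\in V.$$

For $|t|\le\pi$ we have $|W(t)|\le\min\{2L,\pi/|t|,\pi^2/(Dt^2)\}$. For each $j\ge0$, at most two of the $t_l$ have circular distance from $t$ in $[j\pi/L,(j+1)\pi/L)$. Therefore

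$$\Lambda\le2+\sum_{j\ge1}\min\Big\{\frac1j,\frac L{Dj^2}\Big\}\le2+(1+\Delta)+2.\qquad\blacksquare$$

### B. Proof of Theorem 2

Let $R=\min(n,\lfloor(s-1)/4\rfloor)$, so that $\min(m,s)\le4(R+1)$. If $R<D$, the logarithm in the theorem lies in $[0,\log4]$ and the claim follows from $\kappa_L\ge1$. Assume $R\ge D$ and put

$$K=2R,\qquad N=2K+1,\qquad t_g=2\pi g/K,\qquad\omega_g=2\pi g/N,\qquad g=1,\dots,K.$$

*The test input.* Draw $g$ uniformly. Then draw $t$ with density $\Phi_R(t-t_g)/2\pi$ on the circle and, independently, a uniform phase $\theta$. Let $\chi_k$ be the indicator of $\cos(\omega_gk+\theta)>0$. Set $u_k=\cos t$ if $\chi_k=1$, and $u_k=1$ otherwise. Suppose that an $L$-level input $v$ $\kappa$-replaces $u$.

The filter $F_g(q)=N^{-1}\sum_{k=0}^{N-1}\cos(\omega_gk)q^{-k}$ has degree $4R<s$ and annihilates constants. Conditionally on $g$, we have $E[\chi_{-k}\cos\theta]=\cos(\omega_gk)/\pi$. Hence $E[\cos\theta\,F_g(q)\chi_0]=1/2\pi$, and $E(F_g(q)\chi_0)^2\ge1/(2\pi^2)>1/20$. Keeping only the $g$th component of the mixture on the left of (5), we obtain for complex polynomials $p$ of degree at most $n$

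$$\frac1{2\pi}\int_0^{2\pi}|p(\cos t)-p(1)|^2\Phi_R(t-t_g)\,dt\le20K\kappa\,E|F_g(q)p(v_0)|^2.\tag{8}$$

*Extension of the Fourier coefficients.* Write $p(\cos t)=\sum_l\hat p(l)e^{ilt}$ and define

$$\lambda_g(p)=\frac1{2\pi}\int_0^{2\pi}p(\cos t)e^{-int}\Phi_R(t-t_g)\,dt=\sum_{|j|<R}\Big(1-\frac{|j|}R\Big)\hat p(n+j)e^{ijt_g}.\tag{9}$$

As $R\le n$, we have $\lambda_g(1)=0$, so $|\lambda_g(p)|^2$ is bounded by the left side of (8). By the Riesz representation theorem, there is a complex function $Y_g$ of the trajectory $v$ such that

$$E|Y_g|^2\le20K\kappa,\qquad\lambda_g(p)=E[Y_gF_g(q)p(v_0)].\tag{10}$$

Let $\mathcal H$ be the complex $L^2$ space of the law of $v_0$. We use the formula in (10) to define $\lambda_g(f)$ for every $f\in\mathcal H$. By stationarity,

$$\lambda_g(f)=E[Z_gf(v_0)],\qquad Z_g=\frac1N\sum_{k=0}^{N-1}\cos(\omega_gk)Y_g^{(k)}$$

where $Y_g^{(k)}$ is $Y_g$ evaluated on the trajectory advanced by $k$ steps. For $|j|<R$ put

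$$\beta_j(f)=\frac1K\sum_g\lambda_g(f)e^{-ijt_g}.$$

These $j$ are distinct modulo $K$. So (9) gives, for $\deg p\le n$,

$$\beta_j(p)=(1-|j|/R)\,\hat p(n+j).\tag{11}$$

*Two estimates.* The $K$ vectors $(\cos\omega_gk)_{k=0}^{N-1}$ are orthogonal, with squared norm $N/2$. Bessel's inequality gives $E\sum_g|F_g(q)f(v_0)|^2\le\|f\|_{\mathcal H}^2/2$. By (10) and Parseval's identity,

$$\sum_{|j|<R}|\beta_j(f)|^2\le\frac1K\sum_g|\lambda_g(f)|^2\le10\kappa\|f\|_{\mathcal H}^2.\tag{12}$$

Next, the law of the vector $(Y_g^{(k)})_g$ does not depend on $k$. The triangle inequality, Lemma 6 in Appendix F, and (10) give

$$E\max_{J\le K}\Big|\sum_{g\le J}Z_g\Big|\le E\,\frac1N\sum_{k=0}^{N-1}\max_{J\le K}\Big|\sum_{g\le J}Y_g\cos\omega_gk\Big|\le C_6K\sqrt{20\kappa}.\tag{13}$$

*A trace evaluated in two ways.* For $1\le j<R$ let $b_j=1/\max(j,D)-1/R\ge0$. Then $\sum b_j^2\le2/D$. The function $B(t)=\sum b_j\sin jt$ satisfies $B'=(\Phi_R-\Phi_D)/2$. Its variation over a period is therefore at most $2\pi$, and $|B|\le\pi$. Consider

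$$S_-=\sum_{j=1}^{R-1}b_j\beta_{-j}(T_{n-j}),\qquad S_+=\sum_{j=1}^{R-1}b_j\beta_j(T_{n+j}).$$

With $v_0=\cos\tau$, expanding the cosines into exponentials gives

$$S_--S_+=\frac iK\,E\sum_gZ_g\big[e^{in\tau}B(t_g-\tau)+e^{-in\tau}B(t_g+\tau)\big].$$

For every $\tau$, summation by parts bounds $|\sum_gZ_gB(t_g\pm\tau)|$ by $3\pi\max_J|\sum_{g\le J}Z_g|$. Thus (13) yields

$$|S_--S_+|\le6\pi C_6\sqrt{20\kappa}.\tag{14}$$

On the other hand, $n-j\ge1$ in $S_-$, so (11) gives

$$S_-=\frac12\sum_{j=1}^{R-1}b_j\Big(1-\frac jR\Big)\ge\frac12\sum_{j=D}^{R-1}\frac{(1-j/R)^2}j\ge\frac12\log\frac RD-1.\tag{15}$$

The number of levels enters through $S_+$. By (11), each $\beta_j$ with $j\ge1$ vanishes on the polynomials of degree at most $n$. Their orthogonal complement in $\mathcal H$ has dimension at most $L-m<D$. Let $\{e_l\}$ be an orthonormal basis of it. Using $\|T_{n+j}\|_{\mathcal H}\le1$ and (12), we get

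$$|S_+|=\Big|\sum_{j,l}b_j\langle T_{n+j},e_l\rangle\beta_j(e_l)\Big|\le\Big(\sum_jb_j^2\Big)^{1/2}\Big(\sum_{j,l}|\beta_j(e_l)|^2\Big)^{1/2}\le\sqrt{20\kappa}.\tag{16}$$

Together, (14)–(16) give

$$\tfrac12\log(R/D)-1\le(6\pi C_6+1)\sqrt{20\kappa}.$$

Since $\kappa\ge1$ and $\min(m,s)\le8R$, the theorem follows. $\blacksquare$

### C. Proof of Theorem 3

Put $\delta=1/360$, $r=\lfloor n/2\rfloor\ge m/4$, and $R=\lfloor\delta r\rfloor$. Let $\ell=L$ if $R=0$, and $\ell=\lceil L/(\delta R)\rceil$ otherwise. In both cases $\ell\le9L/(\delta^2m)$. Let $N=16\ell$ and $C_2=144/\delta^2$, so that $N\le C_2L/m\le s$.

*The test input.* Let $\Gamma$ and its maximum $\Gamma_*$ be as in Lemma 7 in Appendix F. Let $x^*$ be a maximizer, with indices read modulo $N$. Split $[0,\pi]$ into $r$ equal intervals. On each of them, $\cos rt$ is a bijection onto $U$. Choose one of these intervals, $I$, uniformly, and independently a uniform shift $k_0$ modulo $N$. Define

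$$u_{-k}=\cos t_k,\qquad\text{where }t_k\in I,\quad\cos rt_k=x^*_{k+k_0}.$$

For any input $v$ write $\Gamma[v]=\Gamma(T_r(v_0),\dots,T_r(v_{1-N}))$. Since $\Gamma$ is invariant under cyclic shifts, $\Gamma[u]=\Gamma_*$.

Suppose that $v$ takes values in a set $A$ of at most $L$ points and $\kappa$-replaces $u$. We may assume $\kappa\le1+\delta^2$, as otherwise the claim holds with any $C_3\le\delta^2$. For $\zeta=e^{2\pi i/N}$,

$$\sum_{k=0}^{N-1}\zeta^kq^{-k}=F(q)(1-\bar\zeta q^{-1}),\qquad F(q)=\frac{1-q^{-N}}{(1-\zeta q^{-1})(1-\bar\zeta q^{-1})}$$

and $F$ is a real polynomial of degree $N-2$. The polynomial $2iT_r-T_r^2$ has degree at most $n$. Therefore (5) gives

$$\Gamma_*^2\le\kappa\,E\,\Gamma[v]^2.\tag{17}$$

We claim that with probability at least $1/2$, all but at most $N/8$ of $v_0,\dots,v_{1-N}$ lie in some set of at most $\ell$ points. Granting this, Lemma 7 gives $E\Gamma[v]^2\le\Gamma_*^2(1-1/(12N^2))$. Then (17) yields $\kappa\ge1+1/(12N^2)$, which proves the theorem.

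The claim is trivial if $R=0$. Let $R\ge1$, $h=2\pi/R$, and $v_{-k}=\cos\tau_k$ with $\tau_k\in[0,\pi]$.

*Means are nearly preserved.* Let $p\in V$ with $|p|\le1$. Applying (5) with $F=1$, $p_0=1\pm\delta p$, $p_1=0$ gives $\pm2\delta(Ep(u_0)-Ep(v_0))\le\delta^2+\delta^2(1+\delta)^2$. Hence

$$|Ep(u_0)-Ep(v_0)|\le2\delta.\tag{18}$$

*The replacement rarely moves far.* Let $p=T_j$ with $j<R$, and let $1\le k<N$. By stationarity,

$$E(p(v_0)-p(v_{-k}))^2=4Ep^2(v_0)-E(p(v_0)+p(v_{-k}))^2$$

and the same holds for $u$. Apply (18) to $p^2\in V$, and (5) with $F=1+q^{-k}$. As $|t_0-t_k|\le\pi/r$, we obtain

$$E(p(v_0)-p(v_{-k}))^2\le E(p(u_0)-p(u_{-k}))^2+8\delta+4\delta^2\le\pi^2\delta^2+8\delta+4\delta^2\le9\delta.\tag{19}$$

For $\tau,\tau'\in[0,\pi]$ we have the identity

$$\sum_{|j|<R}\frac{R-|j|}{R^2}(\cos j\tau-\cos j\tau')^2=1-\frac{\Phi_R(\tau-\tau')+\Phi_R(\tau+\tau')}R+\frac{\Phi_R(2\tau)+\Phi_R(2\tau')}{2R}.$$

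If $|\tau-\tau'|>h$, both $\tau\pm\tau'$ are farther than $h$ from $2\pi\mathbb Z$, and the right side is at least $1/2$. The weights on the left sum to one, so (19) gives $P\{|\tau_0-\tau_k|>h\}\le18\delta$. By Markov's inequality,

$$P\{|\tau_0-\tau_k|>h\text{ for more than }N/8\text{ indices }0\le k<N\}\le144\delta.\tag{20}$$

*The replacement rarely visits crowded levels.* Call $\tau\in\arccos A$ crowded if $[\tau-h,\tau+h]$ contains more than $\ell$ points of $\arccos A$. A maximal family of crowded points with disjoint such intervals has at most $L/\ell$ members. Every crowded point is within $2h$ of a member.

Let $\Omega$ be the $h$-neighborhood, on the circle, of the crowded points and their negatives. Then $|\Omega|/2\pi\le12hL/(2\pi\ell)\le12\delta$. Define $p\in V$ by

$$p(\cos t)=\frac1{2\pi}\int_\Omega\Phi_R(t-t')\,dt'.$$

We have $0\le p\le1$, and $p(\cos\tau)\ge1-\pi/(Rh)=1/2$ at every crowded $\tau$. By Bernstein's inequality, $p(\cos t)$ varies by at most $R\pi/r\le\pi\delta$ on $I$. Hence $Ep(u_0)\le12\delta+\pi\delta\le16\delta$, and (18) gives

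$$P\{\tau_0\text{ is crowded}\}\le2Ep(v_0)\le36\delta.\tag{21}$$

The events in (20) and (21) have total probability at most $180\delta=1/2$. Outside them, all but at most $N/8$ of the $\tau_k$ are among the at most $\ell$ points of $\arccos A$ within $h$ of $\tau_0$. This proves the claim. $\blacksquare$

### D. Proof of Theorem 4

If $L\ge2n$, then $n/L\le\Delta\le2n/L$ and $\tan(\pi n/2L)\le2n/L$. Theorems 1 and 3 give both bounds.

If $L<2n$, then $\Delta>\log2$, so the first term in (7) gives the upper bound. Moreover $D<m\le s$ and $\Delta\le\log2+\log(m/D)$. By Theorem 2 and $\kappa_L\ge1$, the quantity $\Delta^2$ is at most a constant times $\kappa_L$. By Theorem 3, $\kappa_L-1\ge C_3/4$, and so $\kappa_L\le(1+4/C_3)(\kappa_L-1)$. This gives the lower bound. $\blacksquare$

### E. Proof of Theorem 5

a) The vertices of $Q$ belong to $\phi(U)$. Let $A$ consist of one preimage of each. Every function in $V+\mathbb R$ attains its maximum modulus on $A$, so $\Lambda=1$ for this space. The first part of Appendix A, applied to $V+\mathbb R$, proves the claim.

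b) Klee's theorem [18] states that a compact convex set in $\mathbb R^m$, $m\ge2$, is a polytope if all its two-dimensional projections are polygons. So there is $\Psi=p_1+ip_2$, with $p_1,p_2\in V$, such that the convex hull of $\Psi(U)$ is not a polygon. For compact $A\subset U$ let

$$h_A(\alpha)=\max_{x\in A}\operatorname{Re}\big(e^{-i\alpha}\Psi(x)\big)$$

and let $\bar h_A\ge0$ be its mean over the circle. If $A$ is finite, then $h_A\le h_U$ and these continuous functions differ. Since $\bar h_A$ depends continuously on the points of $A$, compactness of $U^L$ gives

$$\eta:=\max_{|A|\le L}\bar h_A<\bar h_U.$$

The functions $h_A$ are uniformly bounded and uniformly Lipschitz, and the integers are equidistributed modulo $2\pi$. Hence $N^{-1}\sum_{l=0}^{N-1}h_A(\theta-l)\to\bar h_A$ as $N\to\infty$, uniformly in $A$ and $\theta$.

For an input $v$ put $Y_k(v)=N^{-1}\sum_{l=0}^{N-1}e^{il}\Psi(v_{k-l})$. If $v$ has values in $A$ with $|A|\le L$, then

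$$|Y_0(v)|\le\max_\theta\frac1N\sum_lh_A(\theta-l)\le\eta+o(1).$$

Now let $\theta$ be uniform, and let $u_k$ be the least maximizer in the definition of $h_U(\theta+k)$. Then

$$|Y_0(u)|\ge\frac1N\sum_lh_U(\theta-l)=\bar h_U+o(1).$$

For every input, $Y_1=e^iY_0+O(1/N)$. Stationarity gives $EY_0^2=O(1/N)$, and so $E(\operatorname{Re}Y_0)^2=\frac12E|Y_0|^2+O(1/N)$ uniformly over inputs. For large $N$, therefore, $E(\operatorname{Re}Y_0(u))^2$ strictly exceeds the supremum of $E(\operatorname{Re}Y_0(v))^2$ over $L$-level inputs.

Finally, $N\operatorname{Re}Y_k$ is the process (4) for the single system $\mu=p_2$, $G=\sum_{l=0}^{N-1}\cos(l)q^{-l}$, $H=1$, with $p=p_1$ and $\tilde G=-\sum_{l=1}^{N-1}\sin(l)q^{-l}$. $\blacksquare$

### F. Technical Lemmas

*Lemma 6:* For integers $N>K$ and $d=(d_1,\dots,d_K)\in\mathbb C^K$,

$$\frac1N\sum_{k=0}^{N-1}\max_{J\le K}\Big|\sum_{g\le J}d_g\cos\frac{2\pi gk}N\Big|\le C_6\|d\|_2.$$

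*Proof:* Let $S_J(t)=\sum_{g\le J}d_ge^{igt}$. The Carleson–Hunt theorem [19] states that the $L^2(dt/2\pi)$ norm of $\max_J|S_J|$ is at most $C_7\|d\|_2$. Applied to the coefficients $gd_g$, it bounds the norm of $\max_J|S_J'|$ by $C_7K\|d\|_2$. With $I_k=[2\pi k/N,2\pi(k+1)/N]$,

$$\max_J|S_J(2\pi k/N)|\le\frac N{2\pi}\int_{I_k}\max_J|S_J|\,dt+\int_{I_k}\max_J|S_J'|\,dt.$$

The average over $k$ is at most $(1+2\pi)C_7\|d\|_2$. The cosine sum is the mean of $S_J(2\pi k/N)$ and $S_J(-2\pi k/N)$, so it obeys the same bound. $\blacksquare$

*Lemma 7:* Let $N=16\ell$. For $x=(x_0,\dots,x_{N-1})\in U^N$ let

$$\Gamma(x)=\Big|\frac1N\sum_{k=0}^{N-1}e^{2\pi ik/N}(2ix_k-x_k^2)\Big|,\qquad\Gamma_*=\max_{U^N}\Gamma>0.$$

If all but at most $2\ell$ of the $x_k$ lie in a set $X$ of at most $\ell$ points, then $\Gamma(x)\le\Gamma_*(1-1/(6N^2))$.

*Proof:* For a suitable $\theta$ and $\alpha_k=\theta-2\pi k/N$,

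$$\Gamma(x)=\frac1N\sum_k(2x_k\sin\alpha_k-x_k^2\cos\alpha_k).$$

With the $\alpha_k$ held fixed, the right side is at most $\Gamma_*$ on all of $U^N$.

At least $4\ell$ of the $\alpha_k$ lie in $[-\pi/4,\pi/4]$ modulo $2\pi$. The corresponding points $\tan\alpha_k$ belong to $U$ and are at least $2\pi/N$ apart. So at most $\ell$ of them are closer than $\pi/N$ to $X$. Discard those indices, and the at most $2\ell$ indices with $x_k\notin X$. At least $\ell$ remain, each with $|x_k-\tan\alpha_k|\ge\pi/N$.

Replacing such an $x_k$ by $\tan\alpha_k$ increases its term by $\cos\alpha_k\,(x_k-\tan\alpha_k)^2\ge\pi^2/(\sqrt2N^2)$. Since $\Gamma_*\le\sqrt5$,

$$\Gamma_*-\Gamma(x)\ge\frac{\pi^2}{16\sqrt2\,N^2}\ge\frac{\Gamma_*}{6N^2}.\qquad\blacksquare$$
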